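\documentclass[11pt,leqno]{article}
\usepackage{a4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Hp}{H_{\mathrm{pl}}}
\newcommand{\ngl}{\mathrm{negl}}
\newenvironment{pr}{\par\vspace{5pt}\noindent\textbf{\small Proof :}\\}{\hspace{\stretch{1}}\rule{1ex}{1ex}\par\vspace{5pt}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\title{Polynomial energy decay of planar transmission wave/plate systems with a local Kelvin-Voigt damping, for almost every $C^{k}$ potential}
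\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
A plate and a membrane fill two complementary smooth parts of a bounded planar domain. They are joined by transmission conditions and rest on an elastic foundation of stiffness $q$. The damping, of Kelvin-Voigt or frictional type, may be confined to an arbitrarily small disc in either part. Let $k$ be finite. For almost every $q\in C^{k}$ (in the sense of prevalence) for which the energy is positive, we prove that solutions with data in the domain of the generator decay polynomially. No geometric control condition is assumed, and the exponent depends neither on $q$ nor on the damping. The wave equation and the clamped plate equation on any smooth bounded planar domain are special cases. The proof gives polynomial lower bounds for all the spectral gaps and for the mass of every eigenfunction in every disc. Finally, an example shows that neither ``almost every'' nor the finiteness of $k$ can be dropped.
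\end{abstract}

\section{Introduction and motivation}
Consider a bounded connected open set $\Omega\subset\R^{2}$ with smooth boundary. A finite union $\Gamma\subset\Omega$ of disjoint smooth simple closed curves divides it into two open sets, a plate $\Omega_{1}$ and a membrane $\Omega_{2}$. Each curve has the plate on one side and the membrane on the other. We allow $\Gamma=\emptyset$, in which case one of the two parts is empty. With $\nu$ the outer normal of $\Omega_{1}$, the displacement $u=(u_{1},u_{2})$ satisfies
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot u_{1}+\Delta(\Delta u_{1}+a_{1}\Delta\dot u_{1})+a_{0}\dot u_{1}+qu_{1}=0&\text{in }\Omega_{1}\times(0,+\infty)\\
\ddot u_{2}-\mathrm{div}(\nabla u_{2}+a_{2}\nabla\dot u_{2})+a_{0}\dot u_{2}+qu_{2}=0&\text{in }\Omega_{2}\times(0,+\infty)\\
u_{1}=u_{2},\quad\partial_{\nu}u_{1}=0&\text{on }\Gamma\times(0,+\infty)\\
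\partial_{\nu}(\Delta u_{1}+a_{1}\Delta\dot u_{1})+\partial_{\nu}u_{2}+a_{2}\partial_{\nu}\dot u_{2}=0&\text{on }\Gamma\times(0,+\infty)\\
u_{1}=\partial_{\nu}u_{1}=0&\text{on }(\partial\Omega_{1}\cap\partial\Omega)\times(0,+\infty)\\
u_{2}=0&\text{on }(\partial\Omega_{2}\cap\partial\Omega)\times(0,+\infty)\\
u(\cdot,0)=u^{0},\quad\dot u(\cdot,0)=u^{1}&\text{in }\Omega.
\end{array}\right.
\end{equation}
The real potential $q$ is the stiffness of an elastic foundation. The Kelvin-Voigt coefficients $a_{1}\in L^{\infty}(\Omega_{1})$, $a_{2}\in L^{\infty}(\Omega_{2})$ and the friction $a_{0}\in L^{\infty}(\Omega)$ are nonnegative. Our only assumption on them is that
\begin{equation}\label{hyp}
\text{one of }a_{0},\,a_{1},\,a_{2}\text{ is bounded below by a positive constant on some disc }\omega.
\end{equation}
The energy and the dissipation form are
\begin{gather*}
\mathcal{E}(t)=\frac12\left(\int_{\Omega_{1}}|\Delta u_{1}|^{2}+\int_{\Omega_{2}}|\nabla u_{2}|^{2}+\int_{\Omega}\big(q|u|^{2}+|\dot u|^{2}\big)\right),\\
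d(v)=\int_{\Omega_{1}}a_{1}|\Delta v_{1}|^{2}+\int_{\Omega_{2}}a_{2}|\nabla v_{2}|^{2}+\int_{\Omega}a_{0}|v|^{2},
\end{gather*}
and $\mathcal{E}'(t)=-d(\dot u(t))$ for regular solutions.

The one-dimensional version of~\eqref{sys}, with $q=0$, was studied by Hassine~\cite{Ha1}. He obtained polynomial decay from one Kelvin-Voigt patch placed inside either the beam or the string. In higher dimension, for a patch in a plate surrounded by a membrane, he obtained logarithmic decay~\cite{Ha2}. The natural question is whether the one-dimensional conclusion can be recovered: does one small patch stabilize a plate and a membrane polynomially?

Geometric optics suggests that it does not. Rays may be trapped away from the patch. Moreover, at frequency $\lambda$ the wave number is $\lambda$ in the membrane and $\sqrt\lambda$ in the plate, so only the rays of the membrane which meet $\Gamma$ almost normally enter the plate. Accordingly, the faster rates in the literature use much more damping. Ammari and Nicaise~\cite{AN} obtain exponential decay by damping both equations, under geometric conditions. In~\cite{B1,B2} polynomial decay is proved for related models in which the whole plate is dissipative.

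The same obstruction occurs for a single wave equation. With friction, geometric control gives exponential decay~\cite{BLR}. An arbitrary patch gives logarithmic decay, which is optimal in general~\cite{Le}; the logarithmic bound for a Kelvin-Voigt patch is proved in~\cite{AHR}. Without geometric control, better rates are known under special assumptions on the flow, for example on tori~\cite{AL}, partially rectangular domains~\cite{BH} and negatively curved surfaces~\cite{DJN}.

We show that this obstruction is exceptional among media of finite smoothness. For every geometry and almost every $q\in C^{k}(\Ob)$ with positive energy, any patch in either component gives polynomial decay. Such a $q$ can be positive and arbitrarily small in $C^{k}$, and it leaves the rays unchanged. To our knowledge the result is new even for the wave equation with friction. It is restricted to dimension two, and we make no attempt to find the best exponent.

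The proof has a probabilistic and a deterministic part. We first add to $q$ tiny random bumps, much narrower than the wavelength. They separate the eigenvalues. They also force an eigenfunction $\varphi$ to be non negligible wherever the Green operator can transport it. If $\varphi$ were extremely small on a disc, its level sets would then define many disjoint layers which the Green operator does not cross. A flux identity shows that each layer carries a fixed fraction of the modes with nearby frequencies, and Weyl's law bounds the number of layers.

Qualitative generic properties of eigenfunctions go back to Albert~\cite{Al} and Uhlenbeck~\cite{U}, and were applied to the stabilization of plates by Ortega and Zuazua~\cite{OZ}. Chatterjee and Galkowski~\cite{CG} obtain equidistributed eigenfunctions by small random perturbations of the Laplacian, but their perturbations are nonlocal operators. Our gap estimate adapts the rank one interlacing proof~\cite{CGK} of Minami's estimate~\cite{Mi}; see~\cite{DE,HKK} for continuum models.

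The plan is the following. Section~\ref{s2} contains the statements. Section~\ref{s3} is the probabilistic part and section~\ref{s4} the deterministic part. In section~\ref{s5} we deduce the decay estimate, and in section~\ref{s6} we show its limits.

\section{Preliminary and main results}\label{s2}
We write $\|\cdot\|_{O}$ for the norm of $L^{2}(O)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^{2}(\Omega)$. Functions on $\Omega$ are extended by zero, and $u_{i}=u|_{\Omega_{i}}$. Let
$$V=\{u\in H^{1}_{0}(\Omega):u_{1}\in H^{2}(\Omega_{1}),\ \partial_{\nu}u_{1}=0\text{ on }\partial\Omega_{1}\}.$$
The form $\|\Delta u_{1}\|_{\Omega_{1}}^{2}+\|\nabla u_{2}\|_{\Omega_{2}}^{2}$ on $V$ defines a positive self-adjoint operator $H_{0}$ with compact resolvent. It acts as $\Delta^{2}$ in $\Omega_{1}$ and as $-\Delta$ in $\Omega_{2}$. Apply elliptic regularity first to $u_{2}$, whose trace is in $H^{3/2}$, and then to $u_{1}$. For $u\in\D(H_{0})$ this gives $\partial_{\nu}\Delta u_{1}+\partial_{\nu}u_{2}=0$ on $\Gamma$ and
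\begin{equation}\label{reg}
\|u_{1}\|_{H^{4}(\Omega_{1})}+\|u_{2}\|_{H^{2}(\Omega_{2})}+\|u\|_{C^{1/2}(\R^{2})}\lesssim\|H_{0}u\|+\|u\|.
\end{equation}
Let $E_{1}\leq E_{2}\leq\dots$ be the eigenvalues of $H=H_{0}+q$, with real orthonormal eigenfunctions $\varphi_{j}$. We call $q$ \emph{admissible} if $E_{1}>0$. This is an open condition, satisfied by every $q\geq0$.

For admissible $q$, equip $\mathcal{H}=V\times L^{2}(\Omega)$ with the energy norm. Regard $H$ as an operator $V\to V'$, let $\mathsf{D}:V\to V'$ be the operator of the form $d$, and set
$$\A(u,v)=(v,-Hu-\mathsf{D}v),\qquad\D(\A)=\{(u,v)\in V\times V:Hu+\mathsf{D}v\in L^{2}(\Omega)\}.$$
The operator $\A$ is dissipative, and $\mathrm{Id}-\A$ is onto by the Lax-Milgram theorem. Hence $\A$ generates a semigroup of contractions, which defines the solutions of~\eqref{sys}.

Fix an integer $k\geq0$, and let $C^{k}(\Ob)$ consist of real functions. A Borel subset of a Banach space is \emph{prevalent}~\cite{HSY} if some compactly supported probability measure gives full measure to all its translates. In finite dimension this means full Lebesgue measure. Prevalent sets are dense. Our main result is the following.

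\begin{thm}\label{t1}
There exist $\sigma>0$, depending only on $\Omega_{1}$, $\Omega_{2}$ and $k$, and a prevalent set $\Q\subset C^{k}(\Ob)$ with the following property. For every admissible $q\in\Q$ and every damping satisfying~\eqref{hyp}, there is $C>0$ such that
\begin{equation}\label{dec}
\|\e^{t\A}U\|_{\mathcal{H}}\leq\frac{C}{(1+t)^{\sigma}}\|U\|_{\D(\A)},\qquad\forall\,U\in\D(\A),\ \forall\,t\geq0.
\end{equation}
\end{thm}

It rests on a statement about the undamped system.

\begin{thm}\label{t2}
There exists $N$, depending only on $\Omega_{1}$, $\Omega_{2}$ and $k$, such that the following conditions define a prevalent set $\Q\subset C^{k}(\Ob)$: for every disc $\omega\subset\Omega$, the function $q$ is not constant on $\omega$, and there is $c>0$ such that
\begin{equation}\label{spec}
E_{j+1}-E_{j}\geq cj^{-N}\quad\text{and}\quad\|\varphi_{j}\|_{\omega}\geq cj^{-N},\qquad\forall\,j\geq1.
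\end{equation}
\end{thm}

The last result shows that the exceptional set and the dependence on $k$ are both necessary, and that prevalence cannot be replaced by Baire genericity.

\begin{thm}\label{t3}
Let $\Omega$ be the unit disc, and suppose that $\Omega_{1}$ and the supports of $a_{0},a_{1},a_{2}$ lie in $\{|x|\leq R\}$ with $R<1$. If~\eqref{dec} holds for an admissible $q\in C^{k}(\Ob)$, then $\sigma\leq3/(k+3)$. Thus no admissible $q\in C^{\infty}(\Ob)$ gives polynomial decay, and the admissible $q\in C^{k}(\Ob)$ which do form a meagre set. For $q=0$ one has $\limsup_{t\to+\infty}\,(\ln t)\,\|\e^{t\A}\|_{\D(\A)\to\mathcal{H}}>0$.
\end{thm}

We shall use Weyl's law with sharp remainder~\cite[Theorem 1.2.1]{SV}. In a smooth bounded planar domain $O$, the numbers of Dirichlet and of Neumann eigenvalues of $-\Delta$ below $\tau^{2}$, and the number of eigenvalues of the clamped plate below $\tau^{4}$, are all equal to $|O|\tau^{2}/4\pi+O(\tau)$.

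Let $\Hp$ be the operator of the form $\|\Delta v\|_{\Omega_{1}}^{2}$ on the space of $v\in H^{2}(\Omega_{1})$ with $\partial_{\nu}v=0$ on $\partial\Omega_{1}$ and $v=0$ on $\partial\Omega_{1}\cap\partial\Omega$. This space lies between $H^{2}_{0}(\Omega_{1})$ and the domain $\D(\Delta_{N})$ of the Neumann Laplacian of $\Omega_{1}$. Likewise $H_{0}^{2}(\Omega_{1})\oplus H^{1}_{0}(\Omega_{2})\subset V\subset\D(\Delta_{N})\oplus H^{1}(\Omega_{2})$. By the min-max principle, $H_{0}$ has $|\Omega_{2}|\tau^{2}/4\pi+O(\tau)$ eigenvalues below $\tau^{2}$, and $\Hp$ has $|\Omega_{1}|\tau^{2}/4\pi+O(\tau)$ eigenvalues below $\tau^{4}$. Hence
\begin{equation}\label{weyl}
H_{0}^{1/2}\text{ and }\Hp^{1/4}\text{ have }O(1+\tau)\text{ eigenvalues in }[\tau,\tau+1].
\end{equation}
The same comparison gives $cj-C\leq E_{j}\leq Cj^{2}$, uniformly for bounded $q$.

\section{Effect of a random potential}\label{s3}
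Fix a smooth $\theta\geq0$ supported in the unit disc, with integral $1$. For $r\in\{1,\frac12,\frac14,\dots\}$ and $z\in r\Z^{2}$ put $W_{r,z}(x)=r^{k+1}\theta((x-z)/r)$. This bump has integral $r^{k+3}$. Given any $q_{0}\in C^{k}(\Ob)$, let
\begin{equation}\label{rand}
q=q_{0}+\sum_{r,z}t_{r,z}W_{r,z},
\end{equation}
where the $t_{r,z}$ are independent and uniform on $[0,1]$. The terms of scale $r$ have total $C^{k}$ norm $O(r)$. So the series converges uniformly in the $t_{r,z}$, and its law is compactly supported in $C^{k}(\Ob)$.

The set $\Q$ of Theorem~\ref{t2} is Borel: countably many discs suffice, and~\eqref{spec} is a closed condition for fixed $c$ and $\omega$. We therefore have to show that $q\in\Q$ almost surely. Varying one bump supported in a given disc shows that $q$ is almost surely not constant there.

When $E_{j}$ is simple, let $G_{j}$ be the inverse of $H-E_{j}$ on $\varphi_{j}^{\perp}$, extended by $G_{j}\varphi_{j}=0$. It is real and self-adjoint. Put $N_{0}=44(k+4)$.

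\begin{pro}\label{p1}
For each integer $M\geq1$ there is $M^{*}$, depending only on $M$ and $k$, such that almost surely the following hold for all large integers $\Lambda$ and all $j$ with $E_{j}\leq\Lambda^{2}$.
\begin{itemize}
\item[(P1)] $|E_{i}-E_{j}|\geq\Lambda^{-N_{0}}$ for all $i\neq j$.
\item[(P2)] If $\|f\|\leq1$ and $|\varphi_{j}|<\Lambda^{-M^{*}}$ on the $\Lambda^{-M}$-neighbourhood of $\mathrm{supp}\,f$, then $\sup|\varphi_{j}\,G_{j}f|\leq\Lambda^{-M}$.
\end{itemize}
\end{pro}
\begin{pr}
In this proof the implied constants may depend on $q_{0}$ and $k$.

(P1). Let $j\leq\Lambda^{3}$. By~\eqref{reg}, unit vectors in the span of the first $j+1$ eigenfunctions have $C^{1/2}$ norm $O(\Lambda^{6})$. Take dyadic numbers $\rho\asymp\Lambda^{-13}$ and $r\asymp\Lambda^{-43}$. The set $X=\rho\Z^{2}\cap\Omega$ has $O(\Lambda^{26})$ points. Freeze all the variables except $t_{z}=t_{r,z}$, $z\in X$. Then $E_{j}$ is a Lipschitz function, nondecreasing in each $t_{z}$.

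At a point of differentiability, first order perturbation theory gives $\sum_{z}\partial_{t_{z}}E_{j}=\sum_{z}\int W_{r,z}|\varphi|^{2}$ for some normalized eigenfunction $\varphi$ of $E_{j}$. We have $\max|\varphi|\geq|\Omega|^{-1/2}$, and $|\varphi|$ stays above half of its maximum within distance $3\rho$ of a maximum point. Hence
\begin{equation}\label{mono}
\sum_{z\in X}\partial_{t_{z}}E_{j}\gtrsim r^{k+3}\quad\text{almost everywhere.}
\end{equation}

Now vary only one variable $t=t_{z}$. In the span of the first $j+1$ eigenfunctions at $t=0$, the functions vanishing at $z$ form a space of dimension at least $j$. On it, $\int W_{r,z}|u|^{2}\lesssim r^{k+4}\Lambda^{12}\|u\|^{2}$. By min-max,
$$E_{j}(1)\leq E_{j+1}(0)+Cr^{k+4}\Lambda^{12}\leq E_{j+1}(t)+Cr^{k+4}\Lambda^{12}.$$
On the event $\mathcal{B}=\{E_{j+1}-E_{j}<r^{k+4}\}$ we thus have $E_{j}(1)-E_{j}(t)\lesssim r^{k+4}\Lambda^{12}$. As $E_{j}$ is monotone, $\int_{0}^{1}\mathbf{1}_{\mathcal{B}}\,\partial_{t}E_{j}\,\ud t\lesssim r^{k+4}\Lambda^{12}$. Integrate in the other variables, sum over $z$ and use~\eqref{mono}. This gives $\mathbb{P}(\mathcal{B})\lesssim\Lambda^{38}r$, and the sum over $j\leq\Lambda^{3}$ is $O(\Lambda^{-2})$. Since $E_{j}\leq\Lambda^{2}$ implies $j\leq\Lambda^{3}$ for large $\Lambda$, the Borel-Cantelli lemma yields (P1).

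(P2). Write $\varphi=\varphi_{j}$ and $G=G_{j}$. When (P1) holds, \eqref{reg} gives $\|\varphi\|_{C^{1/2}}\lesssim\Lambda^{2}$ and $\|Gf\|_{C^{1/2}}\lesssim\Lambda^{N_{0}+2}\|f\|$. Take now a dyadic $r\asymp\Lambda^{-2(M+N_{0}+5)}$, and let $\tau=r^{k+3}\Lambda^{-M-1}$. For $W=W_{r,z}$ and $y\in\tau^{2}\Z^{2}\cap\Omega$, consider the event
\begin{equation}\label{event}
E_{j}\leq\Lambda^{2},\qquad\min_{i\neq j}|E_{i}-E_{j}|\geq\Lambda^{-N_{0}},\qquad|\varphi(y)|<\Lambda^{-M^{*}},\qquad|G(W\varphi)(y)|>\tau.
\end{equation}
Freeze all the variables except $t=t_{r,z}$, and suppose that~\eqref{event} occurs for some $t$. Since $\sup W\ll\Lambda^{-N_{0}}$, the eigenvalue stays simple for all $t\in[0,1]$, with gaps at least $\Lambda^{-N_{0}}/2$. So $\varphi$ can be chosen smooth in $t$. Differentiation of the eigenvalue equation gives
$$\varphi'=-G(W\varphi),\qquad(H-E_{j})\varphi''=E_{j}''\varphi-2(W-E_{j}')\varphi',\qquad\langle\varphi'',\varphi\rangle=-\|\varphi'\|^{2},$$
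where $E_{j}'=\langle W\varphi,\varphi\rangle$ and $E_{j}''=2\langle W\varphi,\varphi'\rangle$. By~\eqref{reg}, $\sup|\varphi''|\lesssim\Lambda^{2}(r\Lambda^{N_{0}})^{2}$. Thus $F(t)=\varphi(y)$ satisfies $|F''|\leq1$.

Cut $[0,1]$ into $O(1/\tau)$ intervals of length at most $\tau/2$. If $|F'|>\tau$ somewhere on one of them, then $|F'|>\tau/2$ on all of it. It follows that~\eqref{event} has probability $O(\Lambda^{-M^{*}}\tau^{-2})$. There are $O(\Lambda^{3}r^{-2}\tau^{-4})$ relevant triples $(j,z,y)$. If $M^{*}$ is large in terms of $M$ and $k$, the Borel-Cantelli lemma shows that almost surely none of these events occurs for large $\Lambda$.

Let then $f$ be as in (P2). Each point of $\mathrm{supp}\,f$ is within $\tau^{2}$ of some $y\in\tau^{2}\Z^{2}$. There $|\varphi(y)|<\Lambda^{-M^{*}}$, hence $|G(W\varphi)(y)|\leq\tau$. As $\|G(W\varphi)\|_{C^{1/2}}\leq1$, we get $|G(W\varphi)|\leq2\tau$ on $\mathrm{supp}\,f$. Therefore, for every $z$,
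$$r^{-k-3}\left|\int W_{r,z}\,\varphi\,Gf\right|=r^{-k-3}\left|\int f\,G(W_{r,z}\varphi)\right|\lesssim\Lambda^{-M-1}.$$
The left side is the modulus of an average of $\varphi\,Gf$ over $B(z,r)$. The oscillation of $\varphi\,Gf$ on this disc is $O(\Lambda^{N_{0}+4}r^{1/2})=O(\Lambda^{-M-1})$. These discs cover the plane, so (P2) follows.
\end{pr}

\section{Lower bounds for the eigenfunctions}\label{s4}
In this section we complete the proof of Theorem~\ref{t2}. We fix a potential for which the conclusion of Proposition~\ref{p1} holds for every $M$. We write
$$\varphi=\varphi_{j},\qquad\lambda^{2}=E_{j},\qquad P=H-\lambda^{2},\qquad G=G_{j}.$$
Then $PGf=f-\langle f,\varphi\rangle\varphi$. Until the last step, $\lambda$ is larger than a threshold which may depend on $q$ and on all the fixed parameters. Taking $\Lambda=\lceil\lambda\rceil$, we have $\|G\|\leq\lambda^{N_{0}+1}$, and (P2) holds with $\lambda$ and $M^{*}+1$ in place of $\Lambda$ and $M^{*}$.

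\subsection{Layers which the Green operator does not cross}
Property (P2) bounds a product. The next lemma allows us to bound one of its factors.

\begin{lem}\label{l1}
Let $M\geq3$, $x\in\Ob$ and $\lambda^{-M}\leq\rho\leq\lambda^{-3}$. Suppose that $v\in\D(H)$ satisfies
$$\|v\|\leq\lambda^{M},\qquad\|v\|_{B(x,3\rho)}\geq\lambda^{-M},\qquad\|Pv\|_{B(x,\lambda\rho)}\leq\lambda^{-4M},$$
and that $\tilde v$ satisfies the same conditions. If $\lambda$ is large, then $\sup|v\tilde v|>\lambda^{-7M}$.
\end{lem}
\begin{pr}
Suppose that this fails along a sequence $\lambda\to+\infty$. If $\dist(x,\Gamma\cup\partial\Omega)>\lambda^{1/2}\rho$, put $x_{0}=x$ and $I=[3\rho,\lambda^{1/2}\rho]$. Otherwise let $x_{0}$ be a nearest point of $\Gamma\cup\partial\Omega$ and $I=[2\lambda^{1/2}\rho,\lambda\rho/2]$. For $s\in I$, the disc $B_{s}=B(x_{0},s)$ lies between $B(x,3\rho)$ and $B(x,\lambda\rho)$. The function
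$$n_{v}(s)=\|v\|_{B_{s}\cap\Omega_{1}}+s^{2}\|v\|_{B_{s}\cap\Omega_{2}}$$
is nondecreasing on $I$, with values in $[\lambda^{-3M},2\lambda^{M}]$. The interval $I$ contains a geometric progression of ratio $4$ and length $\asymp\ln\lambda$. By the pigeonhole principle applied to $n_{v}n_{\tilde v}$, there is $s$ such that $s,4s\in I$, $n_{v}(4s)\leq Kn_{v}(s)$ and $n_{\tilde v}(4s)\leq Kn_{\tilde v}(s)$. Here $K$ depends only on $M$. Set
$$Y_{1}(y)=\frac{s\,v_{1}(x_{0}+sy)}{n_{v}(s)},\qquad Y_{2}(y)=\frac{s^{3}v_{2}(x_{0}+sy)}{n_{v}(s)}.$$
The sum of their $L^{2}$ norms is $1$ on $\{|y|<1\}$ and at most $K$ on $\{|y|<4\}$. Since $s\leq\lambda^{-2}$, both $\Delta^{2}Y_{1}$ and $\Delta Y_{2}$ tend to $0$ in $L^{2}$ on the latter disc. The conditions on $\partial\Omega$ are unchanged, and on the rescaled interface
$$Y_{2}=s^{2}Y_{1},\qquad\partial_{\nu}Y_{1}=0,\qquad\partial_{\nu}\Delta Y_{1}+\partial_{\nu}Y_{2}=0.$$
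Apart from the lower order term $s^{2}Y_{1}$, this problem is triangular: a Dirichlet problem for $Y_{2}$, followed by the elliptic problem $(\Delta^{2};\partial_{\nu},\partial_{\nu}\Delta)$ for $Y_{1}$. The rescaled curves converge smoothly to a line. The local elliptic estimates~\cite{ADN} therefore bound $Y_{1}$ in $H^{4}$ and $Y_{2}$ in $H^{2}$ on $\{|y|<2\}$, uniformly.

Flatten the curve and pass to a subsequence. The limit $(Y_{1},Y_{2})$ is not zero, $Y_{1}$ is biharmonic and $Y_{2}$ is harmonic. If $x_{0}\notin\Gamma$, only one of the two functions is present. If $x_{0}\in\Gamma$, then $Y_{1}\neq0$, for otherwise $Y_{2}$ would have zero Cauchy data on a segment. The same applies to $\tilde v$. So for some $i$ the limits $Y_{i}$ and $\tilde Y_{i}$ are nonzero real analytic functions on the same disc or half-disc, and their product is not zero. But before the limit $\int|Y_{i}\tilde Y_{i}|\lesssim\lambda^{-7M}\lambda^{6M}\to0$, a contradiction.
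\end{pr}

\begin{lem}\label{l2}
Let $n$ and $M$ be positive integers. There are $M=N_{1}\leq\dots\leq N_{n}$, depending only on $n$, $M$ and $k$, such that the sets
$$A_{m}=\{|\varphi|\geq\lambda^{-N_{m}}\},\qquad S_{m}=\{x\in\Ob:\dist(x,A_{m})<r_{m}\},\qquad r_{m}=\lambda^{m-n-5},$$
satisfy, for $1\leq m<n$ and large $\lambda$,
\begin{equation}\label{band}
\|\mathbf{1}_{\overline S_{m}}G\,\mathbf{1}_{\Omega\setminus S_{m+1}}\|=\|\mathbf{1}_{\Omega\setminus S_{m+1}}G\,\mathbf{1}_{\overline S_{m}}\|\leq\lambda^{-M}.
\end{equation}
\end{lem}
\begin{pr}
The two operators are adjoint. Suppose that $N_{m}$ is chosen. Since $\|\varphi\|_{C^{1/2}}\lesssim\lambda^{2}$, there is an integer $M_{1}\geq M+n+N_{0}+N_{m}+6$ such that $\|\varphi\|_{B(x,3r_{m})}\geq\lambda^{-M_{1}}$ for all $x\in A_{m}$. Put $N_{m+1}=1+\max\{(7M_{1})^{*},4M_{1}\}$.

Let $\|f\|\leq1$ with $f=0$ on $S_{m+1}$. By (P2), $\sup|\varphi\,Gf|\leq\lambda^{-7M_{1}}$. For $x\in A_{m}$ we have $PGf=-\langle f,\varphi\rangle\varphi$ on $B(x,\lambda r_{m})$, and $|\langle f,\varphi\rangle|\leq\lambda^{-4M_{1}}$. Lemma~\ref{l1}, applied to $\varphi$ and $Gf$, forces $\|Gf\|_{B(x,3r_{m})}<\lambda^{-M_{1}}$. Since $O(r_{m}^{-2})$ such discs cover $\overline S_{m}$, we obtain~\eqref{band}.
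\end{pr}

We shall prove the following statement.

\begin{pro}\label{p2}
One can choose $n$ and $M$, depending only on $\Omega_{1}$, $\Omega_{2}$ and $k$, so that for every disc $\omega\subset\Omega$ we have $\sup_{\omega}|\varphi|\geq\lambda^{-N_{n}}$ when $\lambda$ is large.
\end{pro}

Assume on the contrary that $\sup_{\omega}|\varphi|<\lambda^{-N_{n}}$. After replacing $\omega$ by a smaller fixed disc, we have
\begin{equation}\label{dark}
\omega\cap\overline S_{n}=\emptyset,\qquad\omega\cap\Gamma=\emptyset.
\end{equation}

We use the following conventions. The integer $n$ will depend only on the geometry, and $M$ is chosen last. A quantity is \emph{polynomial} if it is $O(\lambda^{C})$. It is \emph{negligible}, written $\ngl$, if it is $O(\lambda^{C-cM})$. Here the exponents $C$ and $c>0$ depend only on $n$ and $k$. For functions these words refer to the $L^{2}$ norm. In the rest of the proof of Proposition~\ref{p2}, the constants in $\lesssim$ depend only on $\Omega_{1}$ and $\Omega_{2}$; terms containing $q$ are of lower order and are absorbed for large $\lambda$.

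Put $r=r_{1}\leq\lambda^{-5}$. We write $D'\prec D$ if $D$ is relatively open in $\Ob$ and contains the $r$-neighbourhood of $D'$ in $\Ob$. For a fixed $m$ with $9\leq m\leq n-8$, define the layers
$$L_{p}=S_{m+p}\setminus\overline S_{m-p},\qquad1\leq p\leq8.$$
Then $L_{p}\prec L_{p+1}$. If $f$ is polynomial and vanishes outside $L_{p}$, $p\leq7$, then by~\eqref{band} and the smallness of $\varphi$ outside $A_{1}$,
\begin{equation}\label{layer}
\|Gf\|_{\Omega\setminus L_{p+1}}=\ngl,\qquad PGf=f+\ngl.
\end{equation}

Finally, let $\kappa_{1}=\lambda^{1/2}$ and $\kappa_{2}=\lambda$ be the wave numbers in the two media, and put $w_{1}=4\kappa_{1}^{3}$, $w_{2}=2\kappa_{2}$. For a fixed smooth amplitude $a$ and $|\xi|=\kappa_{i}$, we have in $\Omega_{i}$
\begin{equation}\label{wkb}
P(a\e^{\mathrm{i}\xi\cdot x})=-\mathrm{i}w_{i}\Big(\frac{\xi}{\kappa_{i}}\cdot\nabla a+O(\kappa_{i}^{-1})\Big)\e^{\mathrm{i}\xi\cdot x}.
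\end{equation}

\subsection{Every layer contains a long path}
For $u\in V$ put $e(u)=\|\Delta u_{1}\|_{\Omega_{1}}+\lambda\|u\|_{\Omega_{1}}$ and $|u|_{\Gamma}=\|u\|_{H^{1}(\Gamma)}+\lambda\|u\|_{\Gamma}$. The elliptic estimate for the Neumann problem, interpolation and the trace inequality $\|v\|_{\Gamma}^{2}\lesssim\|v\|_{\Omega_{1}}\|v\|_{H^{1}(\Omega_{1})}$ give
\begin{equation}\label{trace}
\|u_{1}\|_{H^{2}(\Omega_{1})}+\lambda^{1/2}\|\nabla u_{1}\|_{\Omega_{1}}+\lambda^{1/4}\|\nabla u_{1}\|_{\Gamma}+\lambda^{-1/4}|u|_{\Gamma}\lesssim e(u).
\end{equation}
Call an open set \emph{short} if all its connected components have diameter at most $\delta_{0}$. Here $\delta_{0}>0$ is a small constant which depends only on the geometry. An open set which is not short contains a path of diameter greater than $\delta_{0}$.

\begin{lem}\label{l3}
Let $D'\prec D$ and $u\in\D(H)$. Suppose that $u$ and $Pu$ are polynomial, that $\|u\|_{\Omega\setminus D'}=\ngl$, and that $Pu=f+\ngl$.
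\begin{itemize}
\item[(i)] If $D\cap\Omega_{2}$ is short, then $\lambda\|u\|_{\Omega_{2}}+\|\partial_{\nu}u_{2}\|_{\Gamma}\lesssim|u|_{\Gamma}+\|f\|_{\Omega_{2}}+\ngl$.
\item[(ii)] If $D\cap\Omega_{1}$ and $D\cap\Omega_{2}$ are short and $f$ vanishes outside $\Omega_{i}$, then $\|u\|_{\Omega_{i}}\lesssim w_{i}^{-1}\|f\|+\ngl$.
\item[(iii)] If $y\in\Gamma$, $B=B(y,r)\cap\Omega_{1}\subset D'$ and $f=|B|^{-1}\mathbf{1}_{B}$, then $D\cap\Omega_{1}$ and $D\cap\Omega_{2}$ are not both short.
\end{itemize}
\end{lem}
\begin{pr}
Let $0\leq\eta\leq1$ be smooth, equal to $1$ on the $r/3$-neighbourhood of $D'$ and supported in its $2r/3$-neighbourhood, with derivatives of order $l$ bounded by $C_{l}r^{-l}$. Multiply $u$ by a similar cutoff which vanishes on $D'$ and equals $1$ on $\{\eta\neq1\}$, and interpolate with~\eqref{reg}. We find that on $\{\eta\neq1\}$ the derivatives of $u_{1}$ up to order three, the first derivatives of $u_{2}$ and the trace of $\nabla u_{1}$ are negligible.

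(i) On each component $\mathcal{C}$ of $D\cap\Omega_{2}$ put $h=\eta\,(x-x_{\mathcal{C}})$ with $x_{\mathcal{C}}\in\mathcal{C}$, and put $h=0$ elsewhere. This vector field is smooth on $\Ob_{2}$. It satisfies $|h|\leq\delta_{0}$, and $\nabla h=\mathrm{Id}$ on $\{\eta=1\}$. With $\mathbf{n}$ the outer normal of $\Omega_{2}$, Rellich's identity reads
\begin{multline*}
2\re\int_{\Omega_{2}}(\Delta u+\lambda^{2}u)\,h\cdot\nabla\bar u=\int_{\partial\Omega_{2}}\Big(2\re(\partial_{\mathbf{n}}u\;h\cdot\nabla\bar u)+(h\cdot\mathbf{n})(\lambda^{2}|u|^{2}-|\nabla u|^{2})\Big)\\
+\int_{\Omega_{2}}\Big((\mathrm{div}\,h)(|\nabla u|^{2}-\lambda^{2}|u|^{2})-2\re\sum_{l,l'}\partial_{l}h_{l'}\,\partial_{l}u\,\partial_{l'}\bar u\Big).
\end{multline*}
On $\{\eta=1\}$ the last integrand is $-2\lambda^{2}|u|^{2}$. Put $X=\lambda\|u\|_{\Omega_{2}}$, $Y=\|\nabla u\|_{\Omega_{2}}$, $Z=\|\partial_{\mathbf{n}}u_{2}\|_{\partial\Omega_{2}}$, and let $F$ be the right side of (i). We get the first of the inequalities
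$$X^{2}\lesssim\delta_{0}(Y^{2}+Z^{2})+F^{2},\qquad Z^{2}\lesssim X^{2}+Y^{2}+F^{2},\qquad Y^{2}\lesssim X^{2}+F^{2}+\lambda^{-1}ZF.$$
The second is the same identity for a fixed smooth extension of $\mathbf{n}$. The third comes from multiplying the equation by $\bar u$. The last two give $Y+Z\lesssim X+F$. For small $\delta_{0}$ the first then gives $X\lesssim F$, which proves (i).

(ii) We define $h=\eta h_{\mathcal{C}}$ in the same way on the components $\mathcal{C}$ of $D\cap\Omega_{1}$. If $\overline{\mathcal{C}}$ does not meet $\partial\Omega_{1}$, take $h_{\mathcal{C}}=x-x_{\mathcal{C}}$. Otherwise choose $x_{\mathcal{C}}\in\overline{\mathcal{C}}\cap\partial\Omega_{1}$ and take $h_{\mathcal{C}}=s\partial_{s}+\varrho\partial_{\varrho}$. Here $s$ is the arc length from $x_{\mathcal{C}}$ of the nearest boundary point, and $\varrho$ is the distance to the boundary. In both cases $|h_{\mathcal{C}}|\lesssim|x-x_{\mathcal{C}}|$, $\nabla h_{\mathcal{C}}=\mathrm{Id}+O(\delta_{0})$ and $\nabla^{2}h_{\mathcal{C}}=O(1)$ on $\mathcal{C}$.

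The field $h$ is tangent to $\partial\Omega_{1}$. Since $\partial_{\nu}u_{1}=0$ there, we also have $\partial_{\nu}(h_{\mathcal{C}}\cdot\nabla u_{1})=0$. Thus $v=h\cdot\nabla u_{1}$ has negligible normal derivative, and it vanishes on the clamped boundary. Green's formula and the transmission condition give
$$\re\int_{\Omega_{1}}(\Delta u\,\Delta\bar v-\lambda^{2}u\bar v)=\re\int_{\Omega_{1}}(f-qu)\bar v+\re\int_{\Gamma}\partial_{\nu}u_{2}\,\bar v+\ngl.$$
We have $\Delta v=h\cdot\nabla\Delta u+2\sum\partial_{l}h_{l'}\,\partial_{l}\partial_{l'}u+\Delta h\cdot\nabla u$. Integrate by parts and use~\eqref{trace}. The left side becomes
$$\|\Delta u\|_{\Omega_{1}}^{2}+\lambda^{2}\|u\|_{\Omega_{1}}^{2}+O(\delta_{0}+\lambda^{-1/2})\,e(u)^{2}+\ngl.$$
By (i) and~\eqref{trace}, the integral over $\Gamma$ is at most $C\delta_{0}\,e(u)\big(e(u)+\lambda^{-1/4}\|f\|_{\Omega_{2}}\big)+\ngl$. For small $\delta_{0}$ we obtain
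\begin{equation}\label{master}
e(u)^{2}\lesssim\lambda^{-1/2}\|f\|_{\Omega_{2}}^{2}+\left|\int_{\Omega_{1}}f\;h\cdot\nabla\bar u\right|+\ngl.
\end{equation}
If $i=1$, this and~\eqref{trace} give $e(u)\lesssim\lambda^{-1/2}\|f\|+\ngl$, which is the claim. If $i=2$, they give $|u|_{\Gamma}\lesssim\|f\|+\ngl$, and the claim follows from (i).

(iii) Suppose that both sets are short. For the component containing $B$ choose $x_{\mathcal{C}}=y$. Then $|h|\lesssim r$ on $B$, so the integral in~\eqref{master} is at most
$$Cr\|f\|_{L^{4/3}}\|\nabla u_{1}\|_{L^{4}}\lesssim r^{1/2}e(u).$$
Hence $e(u)\lesssim r^{1/2}$, and $\|u\|\lesssim r^{1/2}$ by (i). Take $\zeta\in C_{c}^{\infty}(\Omega)$ equal to $1$ near $\Gamma$. It belongs to $\D(H)$, so $1+\ngl=\langle u,P\zeta\rangle=O(\lambda^{2}r^{1/2})$. This is impossible since $r\leq\lambda^{-5}$.
\end{pr}

We need one fact of plane topology. Recall the crossing lemma for a closed subset of a rectangle: either a connected part of it joins the two vertical sides, or a path in its complement joins the two horizontal sides, and not both.

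\begin{lem}\label{l4}
There is $\delta_{1}\in(0,\delta_{0}]$, depending only on $\Omega$ and $\delta_{0}$, with the following property. If $Z\subset\Ob$ is compact and its components have diameter at most $\delta_{1}$, then all the paths in $\Ob\setminus Z$ of diameter at least $\delta_{0}$ lie in one component of $\Ob\setminus Z$.
\end{lem}
\begin{pr}
Cover $\Ob$ by the relative interiors of finitely many bi-Lipschitz images of the closed unit square, contained in $\Ob$. Cut each square into $l$ equal horizontal strips and into $l$ equal vertical strips. If $\delta_{1}$ is small in terms of $l$, no connected part of $Z$ joins the long sides of a strip. So each strip contains a path which avoids $Z$ and joins its short sides.

In each square these $2l$ paths form a connected net. A path in the square of diameter at least $C/l$ crosses some strip, and therefore meets the net. Take $l$ large. If two squares have a disc in common, the net of one contains such a path inside the other, so the two nets meet. Since $\Ob$ is connected, the union of the nets is connected. Finally, every path of diameter at least $\delta_{0}$ has a subpath of diameter at least $C/l$ inside one square.
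\end{pr}

\begin{lem}\label{l5}
Under~\eqref{dark}, one of the sets $L_{3}\cap\Omega_{1}$, $L_{3}\cap\Omega_{2}$ contains a path of diameter at least $\delta_{1}$.
\end{lem}
\begin{pr}
First, $S_{1}$ contains a path of diameter greater than $\delta_{0}$. Otherwise Lemma~\ref{l3}(ii), with $u=\varphi$, $f=0$, $D'=A_{1}$ and $D=S_{1}$, would show that $\varphi$ is negligible.

Next we show that $D=\Ob\setminus\overline S_{n-2}$ also contains such a path. Suppose not. Let $\omega\subset\Omega_{i}$ and place the origin at its centre. Direct the $x_{2}$ axis away from a nearest point of $\partial\Omega_{i}$. As $\delta_{0}$ is small, the segment $\{0\}\times[0,2\delta_{0}]$ lies in $\Omega_{i}$. Take smooth real functions $\alpha\neq0$ and $\beta$, independent of $\lambda$, such that $\beta$ increases from $0$ to $1$ and $\alpha$, $\beta'$ are supported very close to $0$. Put
$$b=\alpha(x_{1})\beta(x_{2})\e^{\mathrm{i}\kappa_{i}x_{2}},\qquad f=\alpha(x_{1})\beta'(x_{2})\e^{\mathrm{i}\kappa_{i}x_{2}},\qquad u=Gf.$$
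The function $f$ is supported in $\omega$. By~\eqref{band}, $u$ is negligible outside $D'=\Ob\setminus\overline S_{n-1}$. Lemma~\ref{l3}(ii) gives $\|u\|_{\Omega_{i}}=O(w_{i}^{-1})$.

Let $\eta_{0}$ be the cutoff $\eta$ of that lemma, restricted to the component of $D\cap\Omega_{i}$ which contains $\omega$. Then $\eta_{0}b\in C^{\infty}_{c}(\Omega_{i})$, and by~\eqref{wkb}
$$\int\alpha^{2}\beta\beta'=\langle Pu,\eta_{0}b\rangle+\ngl=\langle u,\eta_{0}Pb\rangle+\ngl=\mathrm{i}w_{i}\langle Gf,f\rangle+O(\kappa_{i}^{-1}).$$
The left side is a positive constant and $\langle Gf,f\rangle$ is real. For large $\lambda$ this is a contradiction.

The compact set $Z=\{x\in\Ob:\dist(x,A_{m})=r_{m}\}$ separates the two paths just found, and $Z\prec L_{1}$. If $Z$ contains a point $y\in\Gamma$, take $f$ as in Lemma~\ref{l3}(iii) and $u=Gf$. By~\eqref{layer} that lemma applies with $D'=L_{2}$ and $D=L_{3}$, and gives the result. If $Z\cap\Gamma=\emptyset$, Lemma~\ref{l4} provides a component of $Z$ of diameter greater than $\delta_{1}$. It lies in one of the sets $\Ob_{i}\setminus\Gamma$, and its neighbourhood $L_{1}$ contains a path in $\Omega_{i}$ of diameter at least $\delta_{1}$.
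\end{pr}

\subsection{Every layer carries a fixed fraction of the modes}
Let $T$ be the trace on $\Gamma$. We define $K_{1}:L^{2}(\Omega_{1})\oplus L^{2}(\Gamma)\to L^{2}(\Omega_{1})$ and $K_{2}:L^{2}(\Omega)\to L^{2}(\Omega)$ by
$$K_{1}(g,g')=(\Hp-\lambda^{2}-\mathrm{i}\kappa_{1}^{3})^{-1}(\kappa_{1}^{3}g+\kappa_{1}^{5/2}T^{*}g'),\qquad K_{2}=\lambda(H_{0}-\lambda^{2}-\mathrm{i}\lambda)^{-1}.$$
A normalized eigenfunction of $\Hp$ with eigenvalue $\tau^{4}$ has a trace of squared norm $O(1+\tau)$. Summing over the eigenvalues $\tau$ of $\Hp^{1/4}$ and of $H_{0}^{1/2}$ respectively, we get from~\eqref{weyl} the Hilbert-Schmidt bounds
$$\|K_{1}\|_{\HS}^{2}\lesssim\sum_{\tau}\frac{\kappa_{1}^{6}+\kappa_{1}^{5}\tau}{(\tau^{4}-\kappa_{1}^{4})^{2}+\kappa_{1}^{6}}\lesssim\kappa_{1},\qquad\|K_{2}\|_{\HS}^{2}=\sum_{\tau}\frac{\lambda^{2}}{(\tau^{2}-\lambda^{2})^{2}+\lambda^{2}}\lesssim\kappa_{2}.$$
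Consequently the formula
\begin{equation}\label{mu}
\mu(D)=|D|+\kappa_{1}^{-1}\|\mathbf{1}_{D}K_{1}\|_{\HS}^{2}+\kappa_{2}^{-1}\|\mathbf{1}_{D}K_{2}\|_{\HS}^{2}
\end{equation}
defines a measure on $\Ob$ with $\mu(\Ob)\lesssim1$.

\begin{lem}\label{l6}
Suppose that $L_{p}\cap\Omega_{i}$ contains a path of diameter at least $\delta_{1}$, where either $(i,p)=(2,6)$, or $(i,p)=(1,3)$ and $L_{6}\cap\Omega_{2}$ is short. Then $\mu(L_{p+2})\gtrsim1$.
\end{lem}
\begin{pr}
\emph{Step 1: a cutoff along the path.} Fix $\ell_{0}<\delta_{1}/4$ so small that $\partial\Omega_{i}$ is almost straight at the scale $100\ell_{0}$. If the path has a point at distance at least $\ell_{0}/10$ from $\partial\Omega_{i}$, start there and put $\ell=\ell_{0}/100$. Otherwise start anywhere and put $\ell=\ell_{0}$. Follow the path until it first reaches distance $2\ell$ from the starting point. Choose Cartesian coordinates in which these two points are $(\mp\ell,0)$.

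A subpath $\gamma\subset\{|x_{2}|\leq2\ell\}$ joins the vertical sides of $Q=[-\ell,\ell]\times[-5\ell,5\ell]$ inside $Q$. In the first case $Q\subset\Omega_{i}$. In the second case the $x_{1}$ axis is nearly parallel to the boundary, and we orient $x_{2}$ so that $Q\cap\Omega_{i}$ is the part of $Q$ above a graph.

Let $Q_{+}$ be the component of $Q\setminus\gamma$ which contains the top side. By the crossing lemma it does not meet the bottom side. From a point of $Q$ which is outside $\Omega_{i}$, or below $x_{2}=-2\ell$, one can descend vertically to the bottom without meeting $\gamma$. Hence $Q_{+}\subset\Omega_{i}\cap\{x_{2}\geq-2\ell\}$. Let $\chi$ be the product of $\mathbf{1}_{Q_{+}}$ with a smooth cutoff which vanishes near $\gamma$, equals $1$ at distance $r/2$ or more from $\gamma$, and has polynomial derivatives. Then $\chi$ is smooth on $Q$, $0\leq\chi\leq1$, and $\chi=1$ on $Q\cap\{x_{2}\geq3\ell\}$.

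\emph{Step 2: waves which stop at the path.} Write $\kappa=\kappa_{i}$ and $w=w_{i}$. Let $\alpha\in C_{c}^{\infty}(-\ell,\ell)$ be real and equal to $1$ on $[-\ell/2,\ell/2]$. Let $\beta$ be smooth and nonincreasing, with $\beta=1$ for $x_{2}\leq3\ell$ and $\beta=0$ for $x_{2}\geq4\ell$. For a small $\varepsilon>0$ and a vector $\mathbf{c}=(c_{l})_{|l|\leq\varepsilon\kappa}$ put
$$b=\alpha(x_{1})\beta(x_{2})\psi,\qquad\psi=\sum_{|l|\leq\varepsilon\kappa}c_{l}\,\e^{\mathrm{i}\xi_{l}\cdot x},\qquad\xi_{l}=\Big(2\pi l/\ell,\ \sqrt{\kappa^{2}-(2\pi l/\ell)^{2}}\Big).$$
The functions below depend linearly on $\mathbf{c}$, and we state the estimates for $|\mathbf{c}|=1$. For each $x_{2}$ the exponentials are orthogonal on $(-\ell,\ell)$ and on $(-\ell/2,\ell/2)$. The remainder in~\eqref{wkb} is a finite sum of fixed functions of $x$ multiplied by numbers depending on $\xi$. Therefore
$$\|b\|_{Q}\lesssim1,\qquad\|Pb+\mathrm{i}w\alpha\beta'\psi\|_{Q}\lesssim\varepsilon w.$$
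Since $\chi=1$ where $\beta'\neq0$ in $Q$, and $-\int\beta\beta'=\frac12$, we can fix $\varepsilon$ in terms of the geometry so that
\begin{equation}\label{flux}
\|\chi Pb\|\lesssim w,\qquad\im\langle\chi Pb,\chi b\rangle\gtrsim w.
\end{equation}

We have $\chi b\in C_{c}^{\infty}(\Omega_{i})$. The function $f=P(\chi b)-\chi Pb$ is polynomial and vanishes outside $L_{p+1}$. Put $u=Gf$ and $z=\chi b-u$. By~\eqref{layer}, $u$ is negligible outside $D=L_{p+2}$, and $Pz=\chi Pb+\ngl$. As $\langle Pz,z\rangle$ is real,
$$\im\langle\chi Pb,\chi b\rangle=\im\langle\chi Pb,u\rangle+\ngl.$$
Let $O=\Omega_{1}$ if $i=1$ and $O=\Omega$ if $i=2$, and put $Y=\|u\|_{O}$. By~\eqref{flux},
\begin{equation}\label{low}
Y\gtrsim1,\qquad\|z\|_{O}\lesssim Y,\qquad\|(H_{0}-\lambda^{2})z\|_{O}\lesssim wY.
\end{equation}

\emph{Step 3: $z|_{O}=K_{i}\zeta$, where $\zeta$ is linear in $\mathbf{c}$ and has norm $\lesssim Y$.} For $i=2$, take $\zeta=\lambda^{-1}(H_{0}-\lambda^{2}-\mathrm{i}\lambda)z$ and use~\eqref{low}. For $i=1$, Green's formula gives in the weak sense
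\begin{equation}\label{weak}
(\Hp-\lambda^{2})z_{1}=g+T^{*}g',\qquad g=\big((H_{0}-\lambda^{2})z\big)\big|_{\Omega_{1}},\qquad g'=\partial_{\nu}z_{2}.
\end{equation}
Near $\Gamma$ we have $z=-u$. Apply Lemma~\ref{l3}(i) to $u$, with the sets $L_{5}\prec L_{6}$. Together with~\eqref{trace} it gives $\|g'\|_{\Gamma}\lesssim|z|_{\Gamma}+1\lesssim\lambda^{1/4}e(z)+1$. Testing~\eqref{weak} with $z_{1}$, we find
$$e(z)^{2}\lesssim\lambda^{2}Y^{2}+\big(\lambda^{1/4}e(z)+1\big)\lambda^{-3/4}e(z).$$
Hence $e(z)\lesssim\lambda Y$ and $\|g'\|_{\Gamma}\lesssim\kappa^{5/2}Y$. We take $\zeta=(\kappa^{-3}g-\mathrm{i}z_{1},\kappa^{-5/2}g')$.

\emph{Step 4: counting.} By~\eqref{low}, the functions $u|_{O}$ form a subspace of $L^{2}(O)$ of dimension $J\asymp\kappa$. On this subspace the linear maps $u|_{O}\mapsto\mathbf{c}$ and $u|_{O}\mapsto\zeta$ have norm $\lesssim1$. Each unit vector of the subspace has at least half of its mass in $D$, and $u|_{O}=\chi b-K_{i}\zeta$. Summing over an orthonormal basis, we get
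$$J\lesssim\|\mathbf{c}\mapsto\mathbf{1}_{D}\chi b\|_{\HS}^{2}+\|\mathbf{1}_{D}K_{i}\|_{\HS}^{2}\lesssim J|D|+\|\mathbf{1}_{D}K_{i}\|_{\HS}^{2}.$$
Division by $J$ gives $\mu(D)\gtrsim1$.
\end{pr}

\subsection{End of the proof of Theorem~\ref{t2}}
We first prove Proposition~\ref{p2}. If $L_{6}\cap\Omega_{2}$ contains a path of diameter at least $\delta_{1}$, Lemma~\ref{l6} applies with $i=2$. If it does not, this set is short and Lemma~\ref{l5} gives such a path in $L_{3}\cap\Omega_{1}$, so Lemma~\ref{l6} applies with $i=1$. In both cases
$$\mu(S_{m+8}\setminus\overline S_{m-8})\geq c_{0},\qquad\text{while}\qquad\mu(\Ob)\leq C_{0}.$$
The constants $c_{0},C_{0}>0$ depend only on the geometry. Choose an integer $n_{0}>C_{0}/c_{0}$ and put $n=16n_{0}+1$. Then choose $M$ so large that all the negligible terms above are as small as was required. The layers with $m=9,25,\dots,n-8$ are disjoint, and there are $n_{0}$ of them. This contradiction proves Proposition~\ref{p2}.

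Apply the proposition to a smaller concentric disc. Since $\|\varphi\|_{C^{1/2}}\lesssim\lambda^{2}$, we get $\|\varphi\|_{\omega}\geq c\lambda^{-3N_{n}-4}$ for large $\lambda$. Recall that $\lambda\leq Cj$. By (P1) all the eigenvalues are simple, and $E_{j+1}-E_{j}\geq cj^{-N_{0}}$. To obtain~\eqref{spec} for every $j$, it remains to show that no eigenfunction $\varphi=\varphi_{j}$ vanishes on a disc.

The operators $-\Delta$ and $\Delta^{2}$ with a bounded potential have the unique continuation property~\cite{Ca,Pr}: a solution on a connected open set which vanishes on a disc vanishes identically. Suppose that $\varphi$ vanishes on a disc. Then there are adjacent components $O$, $O'$ of $\Omega\setminus\Gamma$ such that $\varphi=0$ on $O$ and $\varphi\neq0$ on a dense subset of $O'$. If a function of $\D(H)$ vanishes on the plate side of a curve, it has zero Cauchy data on the membrane side. By unique continuation, $O$ must therefore be in the membrane and $O'$ in the plate.

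Take a small disc $B$ with $\overline B\subset O$, and a solution $v\neq0$ of $(-\Delta+q-E_{j})v=0$ in $B$. Let $f=\zeta v\neq0$ with $0\leq\zeta\in C_{c}^{\infty}(B)$, and $u=G_{j}f$. Then $(H-E_{j})u=f$. Letting $\Lambda\to+\infty$ in (P2) gives $\varphi u=0$, so $u=0$ on $O'$. By unique continuation from the common curve, $u|_{O}$ has compact support in $B$. Hence $\int\zeta|v|^{2}=\int_{B}\bar v\,(-\Delta+q-E_{j})u=0$, a contradiction. Theorem~\ref{t2} is proved.

\section{Polynomial stability}\label{s5}
We now prove Theorem~\ref{t1}. Let $q\in\Q$ be admissible and assume~\eqref{hyp}. Multiplicative constants may now depend on $q$ and on the damping, but exponents depend only on $N$. We claim that
\begin{equation}\label{obs}
d(\varphi_{j})\geq cj^{-4N},\qquad\forall\,j\geq1.
\end{equation}
This is clear from~\eqref{spec} if $a_{0}$ is bounded below on $\omega$. Suppose that $a_{1}$ or $a_{2}$ is. Take $0\leq\zeta\in C^{\infty}_{c}(\omega)$ equal to $1$ on a smaller disc. Testing the eigenvalue equation with $\zeta\varphi_{j}$ gives
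$$\int(E_{j}-q)\zeta\varphi_{j}^{2}\lesssim d(\varphi_{j})^{1/2}\|\varphi_{j}\|_{V}\lesssim E_{j}^{1/2}d(\varphi_{j})^{1/2}.$$
With~\eqref{spec}, this proves~\eqref{obs} for large $j$. If $d(\varphi_{j})=0$ for some $j$, then $(E_{j}-q)\varphi_{j}=0$ on $\omega$. As $q$ is not constant on $\omega$, the function $\varphi_{j}$ then vanishes on a disc, contrary to~\eqref{spec}. The claim follows.

Let $\lambda\in\R$. The equation $(\mathrm{i}\lambda-\A)(u,v)=(f,g)$ is equivalent to $v=\mathrm{i}\lambda u-f$ and
\begin{equation}\label{res}
(H-\lambda^{2}+\mathrm{i}\lambda\mathsf{D})u=F,\qquad F=g+\mathrm{i}\lambda f+\mathsf{D}f\in V'.
\end{equation}
The operator in~\eqref{res} is a compact perturbation of a coercive one, so it is Fredholm of index zero. It is uniformly coercive for $\lambda^{2}\leq E_{1}/2$.

Let $\lambda^{2}>E_{1}/2$. Testing~\eqref{res} with $u$ and taking imaginary parts gives $d(u)\lesssim\|F\|_{V'}\|u\|_{V}$. Let $E_{j}$ be an eigenvalue nearest to $\lambda^{2}$. Then $j\lesssim\lambda^{2}$, and by~\eqref{spec} all the other eigenvalues are at distance $\gtrsim|\lambda|^{-2N}$ from $\lambda^{2}$. Write $u=s\varphi_{j}+u^{\perp}$ with $u^{\perp}$ orthogonal to $\varphi_{j}$. Since $\|\mathsf{D}u\|_{V'}\lesssim d(u)^{1/2}$, the spectral theorem and the triangle inequality give
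$$\|u^{\perp}\|_{V}\lesssim|\lambda|^{2N+2}\big(\|F\|_{V'}+|\lambda|\,d(u)^{1/2}\big),\qquad|s|\,d(\varphi_{j})^{1/2}\lesssim d(u)^{1/2}+\|u^{\perp}\|_{V}.$$
With~\eqref{obs} we obtain
$$\|u\|_{V}\lesssim|\lambda|^{6N+4}\big(\|F\|_{V'}+\|F\|_{V'}^{1/2}\|u\|_{V}^{1/2}\big),$$
and so $\|u\|_{V}\lesssim|\lambda|^{12N+8}\|F\|_{V'}$. Thus the imaginary axis lies in the resolvent set of $\A$, and $\|(\mathrm{i}\lambda-\A)^{-1}\|=O(|\lambda|^{12N+10})$ at infinity.

For a bounded semigroup on a Hilbert space with no spectrum on the imaginary axis, a resolvent bound $O(|\lambda|^{1/\sigma})$ implies $\|\e^{t\A}\A^{-1}\|=O(t^{-\sigma})$, by the theorem of Borichev and Tomilov~\cite{BT}. This proves~\eqref{dec} with $\sigma=1/(12N+10)$.

\section{Non polynomial stability for smooth potentials}\label{s6}
We prove Theorem~\ref{t3} by perturbing the classical whispering gallery modes. In this section $-\Delta$ is the Dirichlet Laplacian of the whole unit disc, and $D_{\vartheta}=-\mathrm{i}\partial_{\vartheta}$ in polar coordinates. The eigenvalues with angular momentum $m>0$ are the squares of the Bessel zeros $j_{m,1}<j_{m,2}<\dots$. For $l=1,2$ one has $j_{m,l}=m+\alpha_{l}m^{1/3}+O(m^{-1/3})$ with $\alpha_{1}<\alpha_{2}$; see~\cite[\S10.21]{Ol}.

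Fix $0<\beta<\alpha_{2}-\alpha_{1}$. For large $n$, let $\Pi$ be the spectral projector on $\{|D_{\vartheta}-n|\leq\beta n^{1/3}\}$. On the range of $\Pi$, the eigenvalue $j_{n,1}^{2}$ of $-\Delta$ is simple and at distance at least $n$ from the others. Let $\psi_{0}$ be its normalized eigenfunction. Then $\Pi(-\Delta+q)\Pi$ has a normalized eigenfunction $\psi$ with eigenvalue $\lambda^{2}=j_{n,1}^{2}+O(1)$, and
$$\psi=\langle\psi,\psi_{0}\rangle\psi_{0}-\mathcal{R}(q\psi).$$
Here $\mathcal{R}$ is the inverse of $-\Delta-\lambda^{2}$ on the orthogonal of $\psi_{0}$ in the range of $\Pi$, extended by zero. It commutes with $D_{\vartheta}$ and has norm $O(1/n)$.

By Leibniz's rule, multiplication by $q\in C^{k}(\Ob)$ is bounded for the norm $\|v\|_{*}=\|(1+|D_{\vartheta}-n|)^{k}v\|$, uniformly in $n$. Hence $\|\psi\|_{*}\leq1+Cn^{-1}\|\psi\|_{*}$, so that $\|q\psi\|_{*}\lesssim1$ and
\begin{equation}\label{quasi}
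\|(-\Delta+q-\lambda^{2})\psi\|=\|(1-\Pi)q\psi\|\lesssim n^{-k/3}.
\end{equation}

Take $R<R_{1}<R_{2}<1$ and $\Phi=\varepsilon n\max(R_{2}-|x|,0)$, where $0<\varepsilon^{2}<R_{2}^{-2}-1$ and $\varepsilon>0$. Radial weights commute with $\Pi$. We may therefore test the equation of $\psi$ with $\e^{2\Phi}\psi$, which gives
$$\int|\nabla(\e^{\Phi}\psi)|^{2}=\int(\lambda^{2}-q+|\nabla\Phi|^{2})|\e^{\Phi}\psi|^{2}.$$
The left side is at least $(n-\beta n^{1/3})^{2}\int|x|^{-2}|\e^{\Phi}\psi|^{2}$. Since $\lambda/n\to1$ and $\Phi=0$ for $|x|\geq R_{2}$, we get $\|\e^{\Phi}\psi\|\lesssim1$, and then $\|\nabla(\e^{\Phi}\psi)\|\lesssim n$. Thus $\psi$ is $O(\e^{-cn})$ in $H^{1}(\{|x|<R_{1}\})$.

Let $\chi$ be a smooth function which vanishes near $\{|x|\leq R\}$ and equals $1$ for $|x|\geq R_{1}$. Let $U$ be the vector $(\chi\psi,\mathrm{i}\lambda\chi\psi)$ divided by its norm in $\mathcal{H}$, which is of order $\lambda$. Its support meets neither the plate nor the damping. Hence $U\in\D(\A)$, $\|U\|_{\D(\A)}\lesssim\lambda$, and by~\eqref{quasi}
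$$\|\e^{t\A}U-\e^{\mathrm{i}\lambda t}U\|_{\mathcal{H}}\leq t\,\|(\A-\mathrm{i}\lambda)U\|_{\mathcal{H}}\lesssim t\,\lambda^{-1-k/3}.$$
So $\|\e^{t\A}U\|_{\mathcal{H}}\geq\frac12$ at a time $t\asymp\lambda^{1+k/3}$. As $n\to+\infty$, this is compatible with~\eqref{dec} only if $\sigma\leq3/(k+3)$. For smooth $q$ the bound holds for every $k$, so no $\sigma>0$ is possible. If $q=0$, the error~\eqref{quasi} vanishes and we may take $t=\e^{c\lambda}$. This gives the logarithmic lower bound.

Finally, $\D(\A)$ does not depend on $q$, and the solutions depend continuously on $q$ at each fixed time. For each integer $l\geq1$, the potentials which satisfy~\eqref{dec} with $C=l$ and $\sigma=1/l$ thus form a relatively closed subset of the admissible ones. This subset contains no smooth function, so it is nowhere dense. The proof of Theorem~\ref{t3} is complete.

\end{document}
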